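# A Sharp Threshold Between Convergent and Arbitrary Dynamics in On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy distillation trains a student to match a teacher on the states that the student visits. Czarnecki et al. showed that its update is in general not a gradient, which leaves open how far from gradient descent it can be. We answer this with sharp constants, for both the cross-entropy and the reverse KL loss. For arbitrary smooth students we find the largest possible curl of the update in terms of the gap between teacher and student. For log-linear students we find an exact critical gap, asymptotic to $\sqrt{2/H}$ for episodes of length $H$. Runs that stay below it converge exponentially. Just above it the update is universal: without any rewards, it approximates every smooth vector field on a ball, up to a rescaling of time. Robust oscillations and chaotic attractors occur even with two actions and two decisions per episode.

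## 1 Introduction

Distillation passes the behaviour of a trained policy to a new one [15]. In its on-policy form the student collects the trajectories and the teacher labels the visited states. This idea is common in imitation learning [14] and in the training of language models [1]. The usual implementation differentiates the loss at each visited state and ignores the effect of the parameters on which states are visited.

Czarnecki et al. [5, Theorem 1] showed that the resulting update is in general not a gradient vector field. They also proved convergence for tabular students and gave an oscillating example. That example uses rewards and a penalty linear in the action probabilities, and none of its closed orbits is attracting. Nota and Thomas [12] proved a related non-gradient result for discounted policy gradients. Recent work on language models restates the obstruction [19], studies mechanisms of failure [7, 17], and proves local recovery of a nearby teacher that shares the student's parametrisation [18].

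Convergence thresholds are known for imitation learning [4, 8] and performative prediction [10, 11]. They compare the curvature of the loss with an assumed sensitivity of the data distribution. In distillation both quantities come from the same policy, so one can ask for a threshold that involves neither. Complicated dynamics are also known in neighbouring models: chaos in multi-agent performative prediction [13], and universality for competing species [16] and matrix games [2]. We know of no such result for distillation.

Our contributions are the following. In Section 3.1 we replace the qualitative theorem of [5] by a sharp bound on the curl, and show that no choice of metric restores a gradient. In Section 3.2 we prove the main result: one explicit value of the teacher–student gap separates monotone updates from completely arbitrary ones. This value does not depend on the features or on the numbers of states, actions and parameters. In Section 4 we examine which assumptions on the teacher alone guarantee convergence.

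## 2 Preliminaries

We work with finite episodic Markov Decision Processes (MDPs) without rewards, in which every state is reachable. A trajectory $\tau$ has states $\tau_t$ and actions $a_t$ for $1\le t\le|\tau|$. An MDP has *type* $(H,\gamma)$ if $|\tau|\le H$ always, and if after any action in any state the episode continues with probability at most $\gamma$. Throughout we fix $H\in\{2,3,\dots,\infty\}$ and $\gamma\in(0,1]$, excluding $(\infty,1)$.

The teacher $\pi$ and the student $\pi_\theta$ give positive probability to every action, and $\pi_\theta$ is smooth in $\theta\in\mathbb R^n$. The student is *log-linear* if
$$\pi_\theta(a|s)\propto\exp\big(b(s,a)+\theta\cdot\phi(s,a)\big).$$
An *instance* consists of an MDP of type $(H,\gamma)$, a teacher and a student.

We consider two losses $\ell(s,\theta)$, indexed by $\kappa$. Each has a *residual* $\rho(s,\cdot)$, with mean zero under $\pi_\theta(\cdot|s)$, and a *gap* $\delta(\theta)$.

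* **Forward** ($\kappa=0$). The loss is the cross-entropy $-\sum_a\pi(a|s)\log\pi_\theta(a|s)$, as in [5]. We set
$$\rho(s,a)=1-\frac{\pi(a|s)}{\pi_\theta(a|s)},\qquad \delta(\theta)=\max_s\big(\mathbb E_{a\sim\pi_\theta}\,\rho(s,a)^2\big)^{1/2}.$$
Thus $\delta^2$ is the largest $\chi^2$ divergence of the teacher from the student.
* **Reverse** ($\kappa=1$). The loss is $\mathrm{KL}(\pi_\theta(\cdot|s)\,\|\,\pi(\cdot|s))$. We set
$$\rho(s,a)=\log\frac{\pi_\theta(a|s)}{\pi(a|s)}-\ell(s,\theta),\qquad \delta(\theta)=\max_{s,a}|\rho(s,a)|.$$

The Fisher seminorm at $\theta$ is given by
$$\|u\|_\theta^2=\mathbb E_{\pi_\theta}\sum_{t}\big(u\cdot\nabla\log\pi_\theta(a_t|\tau_t)\big)^2.$$
Proofs are deferred to Appendices A–D.

## 3 Distillation dynamics

We study the expected update in continuous time,
$$\dot\theta=-g(\theta),\qquad g(\theta)=\mathbb E_{\pi_\theta}\Big[\sum_{t=1}^{|\tau|}\nabla_\theta\ell(\tau_t,\theta)\Big].\tag{1}$$
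A solution of (1) is a *run*, and $J(\theta)$ denotes the Jacobian of $g$.

The constants in this section come from one recursion. For $\varepsilon\ge0$ let
$$z_1=1,\qquad z_{k+1}=1-\gamma+\gamma\Big(z_k-\frac{\varepsilon^2}{4z_k}\Big).\tag{2}$$
Call $\varepsilon$ *admissible* if $z_k>\kappa\varepsilon$ for every integer $1\le k\le H$. The *critical gap* $\varepsilon_\kappa$ is the supremum of the admissible values. It is positive and finite. For $\gamma=1$,
$$\varepsilon_\kappa=\frac2{Y_H},\qquad Y_1=2\kappa,\qquad Y_{k+1}=\frac{Y_k+\sqrt{Y_k^2+4}}2.\tag{3}$$

**Table 1.** Critical gaps, computed in Appendix A. The grid worlds of [5] fall in the last row, with $\gamma=0.99$.

| Episodes | Forward, $\varepsilon_0$ | Reverse, $\varepsilon_1$ |
|---|---|---|
| $H=2,\ \gamma=1$ | $2$ | $2\sqrt2-2$ |
| $H=3,\ \gamma=1$ | $\sqrt5-1$ | $0.72\ldots$ |
| $H\to\infty,\ \gamma=1$ | $(1+o(1))\sqrt{2/H}$ | $(1+o(1))\sqrt{2/H}$ |
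| $H=\infty,\ 4/5\le\gamma<1$ | $\sqrt{(1-\gamma)/\gamma}$ | $\sqrt{(1-\gamma)/\gamma}$ |

### 3.1 Distance from a gradient

The field $g$ is a gradient exactly when its curl $J-J^\top$ vanishes everywhere. Theorem 1 of [5] asserts that this fails unless a compatibility condition holds. That statement should be read generically, since with one decision per episode $g$ is always a gradient. Our first result determines how large the curl can be. It covers every smooth student, including neural networks with smooth activations.

**Theorem 1.** *For either loss, every instance, and all $\theta,u,v\in\mathbb R^n$,*
$$\big|u^\top\big(J(\theta)-J(\theta)^\top\big)v\big|\le\frac{2\,\delta(\theta)}{\varepsilon_0}\,\|u\|_\theta\|v\|_\theta .$$
*For either loss and every prescribed positive value of the gap, the constant $2/\varepsilon_0$ is optimal, already for log-linear students with two actions and two parameters.*

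For $\gamma=1$ the worst relative curl is therefore asymptotic to $\delta\sqrt{2H}$. A field with nonzero curl could still be a gradient in some other Riemannian metric. This too fails, however small the gap.

**Proposition 1.** *For either loss and every $\varepsilon>0$ there is a log-linear instance with at most two decisions per episode such that $g(0)=0$, $\delta(0)<\varepsilon$, and $J(0)$ has non-real eigenvalues. Near $0$, its field is not of the form $P(\theta)\nabla f(\theta)$ with $P$ smooth, symmetric and positive definite.*

### 3.2 Convergence or universality

Curl alone does not decide whether training converges. The critical gap does, in the following strong sense.

**Theorem 2.** *Consider log-linear students and either loss.*

*(a) For every instance and all $\theta,u\in\mathbb R^n$,*
$$u^\top J(\theta)u\ge\Big(1-\frac{\delta(\theta)}{\varepsilon_\kappa}\Big)\|u\|_\theta^2.$$
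*Every run with $\limsup_{t\to\infty}\delta(\theta(t))<\varepsilon_\kappa$ converges exponentially fast to a zero of $g$.*

*(b) Let $\varepsilon>\varepsilon_\kappa$. Let $B\subset\mathbb R^n$ be a closed ball, $r\ge0$ an integer, $f:B\to\mathbb R^n$ any smooth vector field, and $\eta>0$. There are an instance with two actions and $n$ parameters, and a constant $c>0$, such that*
$$\delta(\theta)\le\varepsilon\ \text{ for all }\theta\in B,\qquad \|c\,g-f\|_{C^r(B)}<\eta.$$

The constant $c$ only changes the learning rate. If $\delta\le\varepsilon_\kappa$ on $B$, integrating (a) along a segment gives $(g(\theta)-g(\theta'))\cdot(\theta-\theta')\ge0$ on $B$. Two runs then never move apart while both are in $B$. This monotonicity passes to uniform limits. Hence the rescaled fields with gap at most $\varepsilon$ on $B$ are dense among all vector fields **if and only if** $\varepsilon>\varepsilon_\kappa$.

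Both parts rest on one inequality. A change of parameters alters the log-probability of a history by a martingale, whose conditional variances also govern the curvature of the loss. Lemma 1 bounds the first effect by the second. Above the critical gap, the extremal MDP of Lemma 2 reverses this comparison. Copies of it can then cancel the restoring force of any other state, which leaves the higher-order terms free to be chosen.

**Corollary 1.** *Let $\varepsilon>\varepsilon_\kappa$. Each of the following occurs inside $\{\delta\le\varepsilon\}$ for some two-action log-linear instance, and survives all sufficiently small $C^1$ perturbations of $g$.*

*(i) For $n=2$ and any $N$, there are $N$ disjoint forward-invariant annuli. Each contains a periodic run, and no run that starts in one of them converges.*

*(ii) Any given hyperbolic attractor of a smooth flow on $\mathbb R^n$ appears, up to orbit equivalence, as an attractor of (1).*

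For example, (ii) applies to the chaotic attractor obtained by suspending Plykin's map in $\mathbb R^3$. Unlike the oscillation in [5], these examples use the standard losses, need no rewards, and are robust.

## 4 Conditions on the teacher

Theorem 2(a) refers to the gap along the run. We now ask whether it can be replaced by an assumption that is checked before training.

### 4.1 Partially observing students

Suppose there are two actions, and the student has one logit $\theta_o$ for each observation $o=o(s)$. Let $y_s$ be the teacher's logit at $s$, and put
$$\Delta=\max\{|y_s-y_{s'}|:o(s)=o(s')\}.$$

**Proposition 2.** *Assume $\sinh(\Delta/2)<\varepsilon_0$ for the forward loss, or $\Delta<\varepsilon_1$ for the reverse loss. Then $g$ has exactly one zero, and every run converges to it exponentially fast. For $\gamma=1$ the order $H^{-1/2}$ is optimal: for all large $H$ there are instances with $\Delta=O(H^{-1/2})$ in which $g$ has at least three zeros.*

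The tabular setting of [5, Proposition 1] has $\Delta=0$. For two actions, convergence thus extends to teachers that make limited use of information hidden from the student.

### 4.2 Nearly representable teachers

Take the forward loss and a log-linear student. If the teacher equals $\pi_0$, the student at $\theta=0$, then $\theta\cdot\nabla\ell(s,\theta)$ is the sum of the two KL divergences at $s$. So $|\theta|$ decreases until the policies agree. One might hope that a nearly representable teacher also constrains the dynamics. With unrestricted features it does not.

**Proposition 3.** *Take the forward loss, any $\varepsilon>0$, and a closed ball $B$ with $0\notin B$. The approximation in Theorem 2(b) can be achieved with at most two decisions per episode if the requirement $\delta\le\varepsilon$ on $B$ is replaced by $\delta(0)\le\varepsilon$.*

The gap in Theorem 2 must therefore be measured at the current student. The distance from the teacher to the student class cannot take its place.

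## 5 Conclusions

The non-gradient part of on-policy distillation is controlled, with a sharp constant, by the teacher–student gap. For log-linear students there is no intermediate regime: the update is monotone up to $\varepsilon_\kappa$ and can approximate any vector field beyond it. A general convergence guarantee past that point needs further assumptions, or a modified update such as the corrections proposed in [5].

These are worst-case statements about expected updates in continuous time. We do not bound the number of states or the time rescaling in Theorem 2(b). Exact thresholds for nonlinear logits, and Proposition 2 for more than two actions, remain open.

## Appendix A. The critical gap

### A.1 The recursion

Write (2) as $z_{k+1}=\Phi_\varepsilon(z_k)$. On $z>0$, the map $\Phi_\varepsilon(z)$ increases in $z$ and strictly decreases in $\varepsilon$. So for $k\ge2$, $z_k(\varepsilon)$ strictly decreases on the interval where $z_1,\dots,z_{k-1}>0$. In particular the admissible values form an interval containing $0$. It is bounded, because $z_2=1-\gamma\varepsilon^2/4$. For finite $H$ it contains positive values, by continuity.

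*The case $\gamma=1$.* The numbers $2z_k/\varepsilon$ start at $2/\varepsilon$ and evolve by $Y\mapsto Y-1/Y$. This is an increasing bijection from $(0,\infty)$ to $\mathbb R$, with inverse $Y\mapsto(Y+\sqrt{Y^2+4})/2>Y$. The first $H$ of these numbers all exceed $2\kappa$ exactly when $2/\varepsilon>Y_H$, which proves (3).

Moreover $Y_{k+1}^2-Y_k^2=2-Y_{k+1}^{-2}$ and $Y_{k+1}\ge1$. Hence $Y_k^2\ge k-1$, and summing gives $Y_H^2=2H+O(\log H)$.

*The case $H=\infty$.* Since $\Phi_\varepsilon(1)\le1$, the sequence $z_k$ is nonincreasing while it is positive. If $\varepsilon>0$ is admissible, the sequence converges. Its limit $z$ is positive, because $\Phi_\varepsilon(0+)=-\infty$. The fixed point equation is $4z(1-z)=\gamma\varepsilon^2/(1-\gamma)$, so $\varepsilon^2\le(1-\gamma)/\gamma$.

Conversely, $\varepsilon^2<(1-\gamma)/\gamma$ gives $\Phi_\varepsilon(1/2)>1/2$, so all $z_k>1/2$. Such an $\varepsilon$ is admissible if $\kappa=0$, or if $\kappa=1$ and $\varepsilon\le1/2$. The last condition is automatic for $\gamma\ge4/5$. This proves $\varepsilon_\kappa>0$ and completes Table 1.

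### A.2 A martingale inequality

Fix an MDP of type $(H,\gamma)$, a policy $p$, and an orthogonal $m\times m$ matrix $R$. Let $x(s,a)\in\mathbb R^m$ and $\rho(s,a)\in\mathbb R$ be any functions with mean zero under $p(\cdot|s)$ at each state. Write
$$x_t=x(\tau_t,a_t),\qquad \rho_t=\rho(\tau_t,a_t),\qquad M_t=x_1+\dots+x_t,$$
and define
$$Q=\mathbb E_p\sum_{t=1}^{|\tau|}\Big[|x_t|^2(1+\kappa\rho_t)+\rho_t\langle x_t,RM_{t-1}\rangle\Big].$$
Let $\|\rho\|$ be the maximum over states of the $L^2(p)$ norm of $\rho(s,\cdot)$ if $\kappa=0$, and of its supremum norm if $\kappa=1$.

**Lemma 1.** *If $\|\rho\|\le\varepsilon_\kappa$, then $Q\ge0$.*

The proof uses backward induction, the standard route to sharp martingale inequalities; see [3].

*Proof.* Since $Q$ is affine in $\rho$, it suffices to treat $\|\rho\|\le\varepsilon<\varepsilon_\kappa$. We first show that at any state, for $z>\kappa\varepsilon$ and $N\in\mathbb R^m$,
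$$\mathbb E_{a\sim p}\big[|x|^2(z+\kappa\rho)+\rho\langle x,N\rangle\big]\ge-\frac{\varepsilon^2|N|^2}{4z}.\tag{4}$$

For $\kappa=0$, completing the square bounds the integrand below by $-\rho^2|N|^2/(4z)$, which gives (4).

For $\kappa=1$, put $\rho'=\rho+\varepsilon^2/z$. As $\mathbb Ex=0$, we may replace $\rho\langle x,N\rangle$ by $\rho'\langle x,N\rangle$. Since $z+\rho>0$, the new integrand is at least $-\rho'^2|N|^2/(4(z+\rho))$. Now
$$\frac{\varepsilon^2}{z^2}(z+\rho)^2-\rho'^2=\Big(1-\frac{\varepsilon^2}{z^2}\Big)(\varepsilon^2-\rho^2)\ge0.$$
Thus $\mathbb E[\rho'^2/(z+\rho)]\le(\varepsilon^2/z^2)\,\mathbb E[z+\rho]=\varepsilon^2/z$, and (4) follows.

Let $T(s'|s,a)$ be the transition probabilities, so that $\sum_{s'}T(s'|s,a)\le\gamma$. Define $U_0=0$ and
$$U_k(s,M)=\mathbb E_{a\sim p}\Big[|x|^2(1+\kappa\rho)+\rho\langle x,RM\rangle+\sum_{s'}T(s'|s,a)\,U_{k-1}(s',M+x)\Big].$$
Put $c_0=0$ and $c_k=\gamma c_{k-1}+\varepsilon^2/(4z_k)\ge0$. By (2) and induction, $z_k=1-\gamma c_{k-1}$.

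We claim that $U_k(s,M)\ge-c_k|M|^2$ for $k\le H$. Assume this for $k-1$. Using $\mathbb E|M+x|^2=|M|^2+\mathbb E|x|^2$ and then (4),
$$U_k(s,M)\ge\mathbb E\big[|x|^2(z_k+\kappa\rho)+\rho\langle x,RM\rangle\big]-\gamma c_{k-1}|M|^2\ge-c_k|M|^2.\tag{5}$$
This proves the claim. For finite $H$ we get $Q=\mathbb E\,U_H(\tau_1,0)\ge0$. For $H=\infty$, the expectation of the $t$-th term of $Q$ is $O(t\gamma^t)$, so $Q=\lim_k\mathbb E\,U_k(\tau_1,0)\ge0$. ∎

### A.3 The extremal tree

The *tree of depth $h$* is the MDP whose states are the binary strings of length less than $h$, started at the empty string. Action $a\in\{0,1\}$ leads from $s$ to $sa$ with probability $\gamma$, provided $sa$ is a state. Otherwise the episode ends.

**Lemma 2.** *Let $\varepsilon>\varepsilon_\kappa$. There are $\alpha\in(\varepsilon_\kappa,\varepsilon)$ and a finite $h\le H$ such that the numbers $z_k=z_k(\alpha)$ satisfy $z_k>\kappa\alpha$ for $k<h$ and $z_h<\kappa\alpha$.*

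*On the tree of depth $h$, take any $p$ and any centred $\rho$ with $\mathbb E\rho^2=\alpha^2$ and $\kappa\,\mathbb E\rho^3=0$ at each state other than the root. Then for every $m$ and $R$ there is a centred $x$ with*
$$Q=\mathbb E_{\rm root}\big[\rho^2(z_h+\kappa\rho)\big].$$

*Proof.* Each $\alpha>\varepsilon_\kappa$ has a first finite index $h\le H$ with $z_h(\alpha)\le\kappa\alpha$. By A.1, for each $h$ equality holds for at most one $\alpha$. Choose $\alpha\in(\varepsilon_\kappa,\varepsilon)$ outside this countable set.

Define $x$ from the root downwards. At the root let $x=\rho u$, for a fixed unit vector $u$. Any other state has length $h-k$ with $1\le k<h$, and it determines the sum $M$ of the earlier values of $x$. There let
$$x=-\frac{\rho\,RM}{2z_k}.$$
With $z=z_k$ and $N=RM$, the left side of (4) equals
$$\frac{\alpha^2|M|^2}{4z_k}-\frac{\alpha^2|M|^2}{2z_k}=-\frac{\alpha^2|M|^2}{4z_k}.$$
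The continuation probability is exactly $\gamma$ when $k\ge2$, and $c_0=0$. By induction on $k$, both steps of (5) are equalities at these pairs $(s,M)$, with $\alpha$ in place of $\varepsilon$. At the root $M=0$, so
$$Q=\mathbb E[\rho^2(1+\kappa\rho)]-\gamma c_{h-1}\mathbb E\rho^2=\mathbb E[\rho^2(z_h+\kappa\rho)].\qquad∎$$

## Appendix B. Curl and convergence

### B.1 Derivatives and building blocks

Write $x^u=u\cdot\nabla\log\pi_\theta(a|s)$, which has mean zero at each state, and $M^u_t=\sum_{i\le t}x_i^u$. For both losses, differentiation gives
$$u\cdot\nabla\ell(s,\theta)=\mathbb E_{a\sim\pi_\theta}[\rho\,x^u].$$
The derivative in direction $v$ of the log-probability of a history ending at $\tau_t$ is $M^v_{t-1}$. Therefore
$$u^\top Jv=\mathbb E_{\pi_\theta}\sum_t\Big[u^\top\nabla^2\ell(\tau_t,\theta)\,v+\rho_t\,x^u_tM^v_{t-1}\Big].\tag{6}$$
For $H=\infty$, termwise differentiation is justified because the $j$-th derivatives of the $t$-th term of $g$ are locally uniformly $O(t^j\gamma^t)$.

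For a log-linear student, the derivative of $x^u$ in direction $u$ is $-\mathbb E(x^u)^2$. For the forward loss this gives $u^\top\nabla^2\ell\,u=\mathbb E(x^u)^2$. For the reverse loss, put $\Lambda=\log(\pi_\theta/\pi)$. Differentiating $\mathbb E[x^u\Lambda]$ gives
$$u^\top\nabla^2\ell\,u=\mathbb E[(x^u)^2\Lambda]-\mathbb E(x^u)^2\,\mathbb E\Lambda+\mathbb E(x^u)^2=\mathbb E[(x^u)^2(1+\rho)].$$
So for log-linear students and either loss,
$$u^\top Ju=\mathbb E_{\pi_\theta}\sum_t\Big[(x_t^u)^2(1+\kappa\rho_t)+\rho_t\,x^u_tM^u_{t-1}\Big].\tag{7}$$

*Realising given data.* Given a positive $p$ and a centred $x$, the log-linear student with $b=\log p$ and $\phi=x$ has $\pi_0=p$, and its score at $\theta=0$ is $x$. A centred $\rho$ is the residual at $\theta=0$ of the teacher $\pi\propto p\,e^{-\rho}$ for the reverse loss. For the forward loss it is the residual of $\pi=p(1-\rho)$, provided $\rho<1$.

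For each $\beta>0$ we use the following *standard pair*. Its gap and its $L^2(p)$ norm both equal $\beta$.

* Forward: $p=(q,1-q)$ and $\rho=\beta\big(-\sqrt{(1-q)/q},\,\sqrt{q/(1-q)}\big)$, with $q$ small enough that $\rho<1$.
* Reverse: $p=(\frac12,\frac12)$ and $\rho=(\beta,-\beta)$. Here also $\mathbb E\rho^3=0$.

*Two-action states.* Let $\sigma$ be the logistic function. If the student and the teacher take action $1$ with probabilities $\sigma(\xi)$ and $\sigma(y)$, we say that the state has *logits* $(\xi,y)$. Then $\partial\ell/\partial\xi$ equals
$$\psi(\xi,y)=\begin{cases}\sigma(\xi)-\sigma(y)&\text{(forward)},\\ \sigma'(\xi)(\xi-y)&\text{(reverse)}.\end{cases}$$
In both cases $\psi$ has the sign of $\xi-y$, the function $\psi(0,\cdot)$ is odd, and $\partial_\xi\psi(0,y)=1/4$. The gap of such a state is continuous in $(\xi,y)$ and vanishes at $\xi=y$.

### B.2 Proof of Theorem 1

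If $\delta=0$, then $\rho=0$ and $J$ is symmetric by (6). Otherwise apply Lemma 1 with $\kappa=0$, the function $(\varepsilon_0/\delta)\rho$, and
$$x=(x^u,x^v),\qquad R(M^u,M^v)=\pm(M^v,-M^u).$$
This is allowed for both losses, since the $L^2$ norm of $\rho$ is at most $\delta$. The Hessian terms in (6) are symmetric, so the lemma reads
$$Q=\|u\|_\theta^2+\|v\|_\theta^2\pm\frac{\varepsilon_0}{\delta}\,u^\top(J-J^\top)v\ge0.$$
Replace $(u,v)$ by $(\lambda u,v/\lambda)$ and take the infimum over $\lambda>0$. This gives the bound.

For optimality, fix a gap $\beta>0$ and any $\varepsilon>\varepsilon_0$. Take $\alpha$ and $h$ from Lemma 2 with $\kappa=0$. Put the standard pair $(p,\rho)$ of gap $\beta$, for the loss in question, at every state of the tree. Apply Lemma 2 to $(\alpha/\beta)\rho$ with $m=2$ and the rotation $R$ above, taken with the plus sign. Realise the resulting $x$ as in B.1. For the two coordinate vectors $u,v$, at $\theta=0$,
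$$\|u\|_0^2+\|v\|_0^2+\frac\alpha\beta\,u^\top(J-J^\top)v=Q=\alpha^2z_h<0.$$
Hence $|u^\top(J-J^\top)v|>(2\beta/\varepsilon)\|u\|_0\|v\|_0$. Since $\varepsilon>\varepsilon_0$ was arbitrary, the constant is optimal. ∎

### B.3 Proof of Proposition 1

Take two equally likely initial states. The first has logits $(\theta_1,0)$. From it, with probability $\gamma$, action $1$ leads to a final state with logits $(\theta_2,y)$, and action $0$ to a final state with logits $(\theta_2,-y)$. The second initial state starts a copy of this construction with $\theta_1,\theta_2$ exchanged and $y$ negated.

For small $y\ne0$ we have $\delta(0)<\varepsilon$. The first copy contributes
$$\tfrac12\Big(\psi(\theta_1,0),\ \gamma\sigma(\theta_1)\psi(\theta_2,y)+\gamma\sigma(-\theta_1)\psi(\theta_2,-y)\Big)$$
to $g$. Adding the second copy gives $g(0)=0$ and
$$J(0)=\frac{1+\gamma}8I+\frac{\gamma\,\psi(0,y)}4\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$
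whose eigenvalues are not real.

If $g=P\nabla f$, then $\nabla f(0)=0$ and $J(0)=P(0)\nabla^2f(0)$. This matrix is similar to the symmetric matrix $P(0)^{1/2}\nabla^2f(0)P(0)^{1/2}$, a contradiction. ∎

### B.4 Proof of Theorem 2(a)

By (7), the difference $u^\top Ju-\|u\|_\theta^2$ is linear in $\rho$, so it vanishes if $\delta=0$. Otherwise apply Lemma 1 with $m=1$, $R=1$, $x=x^u$ and the function $(\varepsilon_\kappa/\delta)\rho$. This gives
$$\|u\|_\theta^2+\frac{\varepsilon_\kappa}\delta\big(u^\top Ju-\|u\|_\theta^2\big)\ge0,$$
which is the stated inequality.

Runs exist for all time, because $g$ is smooth and grows at most linearly. Suppose that $\delta(\theta(t))\le\varepsilon<\varepsilon_\kappa$ for all large $t$. Let $V$ be the span of the vectors $\phi(s,a)-\phi(s,a')$. Every score lies in $V$, and hence so does $g$.

On $\{\delta\le\varepsilon\}$ the student's probabilities are uniformly bounded below. For the forward loss, $\sum_a\pi^2/\pi_\theta\le1+\varepsilon^2$ gives $\pi_\theta\ge\pi^2/(1+\varepsilon^2)$. For the reverse loss, $\log(\pi_\theta/\pi)=\rho+\ell\ge-\varepsilon$. Consequently the probability of visiting each state is also uniformly bounded below.

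At each state,
$$\mathbb E(x^u)^2=\tfrac12\sum_{a,a'}\pi_\theta(a|s)\,\pi_\theta(a'|s)\,\big(u\cdot(\phi(s,a)-\phi(s,a'))\big)^2.$$
So there is $\mu>0$ with $\|u\|_\theta^2\ge\mu|u|^2$ whenever $u\in V$ and $\delta(\theta)\le\varepsilon$. For large $t$,
$$\frac d{dt}|g|^2=-2g^\top Jg\le-2\mu\Big(1-\frac\varepsilon{\varepsilon_\kappa}\Big)|g|^2.$$
Thus $|\dot\theta|=|g|$ decays exponentially, and $\theta(t)$ converges exponentially to a zero of $g$. ∎

## Appendix C. Universality

### C.1 Proof of Theorem 2(b)

Consider all fields $cg|_B$, where $c>0$ and $g$ comes from a two-action log-linear instance with $\delta\le\varepsilon$ on $B$. They form a convex cone. Indeed, $c_1g_1+c_2g_2$ is $c_1+c_2$ times the field of the disjoint union of the two instances, started in the $i$-th one with probability $c_i/(c_1+c_2)$. Zero features give the zero field.

Let $K$ be the closure of this cone in $C^r(B;\mathbb R^n)$, and let $L=K\cap(-K)$. Then $L$ is a closed linear subspace and $K+L\subseteq K$. We show that $L$ contains every polynomial field.

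We extract monomials by shrinking the weights, as in the approximation theorem of Leshno et al. [9]. For smooth $\Gamma:\mathbb R\to\mathbb R$, $w\in\mathbb R^n$ and $j\ge0$, Taylor's formula with integral remainder gives
$$\lambda^{-j}\Big[\Gamma(\lambda w\cdot\theta)-\sum_{i<j}\frac{\Gamma^{(i)}(0)}{i!}(\lambda w\cdot\theta)^i\Big]\longrightarrow\frac{\Gamma^{(j)}(0)}{j!}(w\cdot\theta)^j\tag{8}$$
in $C^r(B)$ as $\lambda\downarrow0$.

**Step 1.** *For each $j\ge0$ and each sign, some two-action log-linear instance with a single parameter $\vartheta$ has $\delta(0)<\varepsilon$ and a field $\Gamma(\vartheta)$ for which $\Gamma^{(j)}(0)$ is nonzero and has that sign.*

For $j=0$, use one state with logits $(\vartheta,\pm y)$, where $y>0$ is small.

For $j\ge1$, one state with logits $(b+\vartheta,b)$ has $\delta(0)=0$ and $\Gamma^{(j)}(0)=j^\kappa\sigma^{(j)}(b)$. If $j\ge2$, the function $\sigma^{(j-1)}$ tends to zero at $\pm\infty$ and is not identically zero, so $\sigma^{(j)}$ takes both signs. If $j=1$, this gives the positive sign.

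It remains to obtain $\Gamma'(0)<0$, which is the only place where $\varepsilon>\varepsilon_\kappa$ is used. Take the tree of Lemma 2 with $m=1$ and $R=1$, realised as in B.1. By (7), $\Gamma'(0)=Q$.

For the forward loss, use the standard pair of gap $\alpha$ at every state. Then $Q=\alpha^2z_h<0$.

For the reverse loss, use the standard pair of gap $\alpha$ away from the root. At the root use $p=(q,1-q)$ and $\rho=(-\alpha,\ \alpha q/(1-q))$, with $q<1/2$. Then
$$Q=\frac{\alpha^2q}{1-q}\Big(z_h-\alpha\,\frac{1-2q}{1-q}\Big),$$
which is negative for small $q$ because $z_h<\alpha$. In both cases $\delta(0)=\alpha<\varepsilon$.

**Step 2.** *For every $w$ and every smooth $\Gamma:\mathbb R\to\mathbb R$, the field $\Gamma(w\cdot\theta)\,w$ lies in $L$.*

We show by induction on $j\ge0$ that $(w\cdot\theta)^jw\in L$. Take an instance from Step 1 for this $j$, with field $\Gamma_*$, and substitute $\vartheta=\lambda w\cdot\theta$. The new instance is log-linear, with field $\lambda\Gamma_*(\lambda w\cdot\theta)w$. For small $\lambda>0$ its gap is at most $\varepsilon$ on $B$, by continuity. Hence $\Gamma_*(\lambda w\cdot\theta)w\in K$.

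The Taylor terms of degree below $j$ lie in $L$ by induction, so we may subtract them. By (8), $\Gamma_*^{(j)}(0)(w\cdot\theta)^jw\in K$. Both signs are available, which completes the induction. The claim follows because polynomials are dense in $C^r$ of a compact interval.

**Step 3.** *For every $b$ and $w$ there is $\lambda_0>0$ such that $\sigma(b+\lambda w\cdot\theta)\,v\in L$ for all $v\in\mathbb R^n$ and $0<\lambda<\lambda_0$.*

Take an initial state with logits $(b+\lambda w\cdot\theta,\ b)$. With probability $\gamma$, action $1$ leads to a final state with logits $(\mu v\cdot\theta,\ y)$. In all other cases the episode ends. The field is
$$\lambda\,\psi(b+\lambda w\cdot\theta,b)\,w+\gamma\mu\,\sigma(b+\lambda w\cdot\theta)\,\psi(\mu v\cdot\theta,y)\,v.\tag{9}$$
Choose $\lambda_0$ so that the first state has gap at most $\varepsilon$ on $B$ for $\lambda<\lambda_0$. Fix $y\ne0$ so small that the logits $(0,y)$ have gap below $\varepsilon$. Then (9) lies in $K$ for all small $\mu>0$.

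The first term of (9) lies in $L$ by Step 2. Subtract it, divide by $\gamma\mu$, and let $\mu\downarrow0$. This gives $\psi(0,y)\,\sigma(b+\lambda w\cdot\theta)\,v\in K$. Since $\psi(0,y)\ne0$ and $v$ may be replaced by $-v$, the claim follows.

**Step 4.** *Every polynomial field lies in $L$.*

We show by induction on $j\ge0$ that $(w\cdot\theta)^jv\in L$ for all $w,v$. Choose $b$ with $\sigma^{(j)}(b)\ne0$, apply (8) to $\Gamma=\sigma(b+\cdot)$, and multiply by $v$. For small $\lambda$ the left side lies in $L$, by Step 3 and induction. So its limit lies in $L$ too.

Powers of linear forms span all polynomials, so $L$ contains all polynomial fields. These are dense in $C^r(B;\mathbb R^n)$. Hence $f\in K$, which is the statement of the theorem. ∎

### C.2 Proof of Corollary 1

(i) Choose a smooth $\beta:\mathbb R\to\mathbb R$ with $\beta(2i-1)>0>\beta(2i)$ for $1\le i\le N$, and let
$$X(\theta)=(-\theta_2,\theta_1)+\beta(|\theta|^2)\,\theta.$$
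On each annulus $2i-1\le|\theta|^2\le2i$, this field has positive angular velocity, and it points strictly into the annulus along both boundary circles. These properties persist under small uniform perturbations.

Apply Theorem 2(b) with $f=-X$, on a ball containing the annuli. Then $-cg$ has the same properties, and hence so does $-g$. Each annulus is forward invariant and contains no zero of $g$, so no run in it converges. By the Poincaré–Bendixson theorem it contains a periodic orbit.

(ii) We use the structural stability of hyperbolic attractors [6]. It states that if a smooth field $X$ has a compact hyperbolic attractor $A$, then every field sufficiently $C^1$-close to $X$ on a neighbourhood of $A$ has a hyperbolic attractor near $A$, on which its flow is orbit equivalent to that of $X$ on $A$. Apply Theorem 2(b) with $r=1$ and $f=-X$, on a ball containing this neighbourhood. ∎

## Appendix D. Conditions on the teacher

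### D.1 Proof of Proposition 2

Consider a state with logits $(\xi,y)$, and put $d=y-\xi$ and $p=\sigma(\xi)$. By the inequality of arithmetic and geometric means, its forward gap satisfies
$$\frac{|\sigma(y)-p|}{\sqrt{p(1-p)}}=\frac{\sqrt{p(1-p)}\,|e^d-1|}{1-p+pe^d}\le\sinh(|d|/2).$$
Its reverse gap is at most $|d|$, because $\rho$ is centred and its two values differ by $|d|$.

Let $I_o$ be the smallest interval containing $\{y_s:o(s)=o\}$. Let $\Omega$ be the box on which each $\theta_o$ is within $\eta$ of $I_o$. On $\Omega$ we have $|\theta_{o(s)}-y_s|\le\Delta+\eta$ for every $s$. For small $\eta>0$, the hypothesis therefore gives $\max_\Omega\delta<\varepsilon_\kappa$.

Let $\nu_\theta(s)>0$ be the expected number of visits to $s$. Then
$$\dot\theta_o=-\sum_{s:\,o(s)=o}\nu_\theta(s)\,\psi(\theta_o,y_s).$$
Outside $I_o$, the coordinate $\theta_o$ moves strictly towards $I_o$. So every run is bounded, and all zeros of $g$ lie in $\Omega$. By compactness, the speed of $\theta_o$ along a run is bounded below while its distance from $I_o$ is at least $\eta$. Hence every run enters $\Omega$ and stays there. It converges exponentially by Theorem 2(a).

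The Fisher form here is diagonal with positive entries. By Theorem 2(a), $g$ is strictly monotone on the convex set $\Omega$, so its zero is unique.

For optimality, take $\gamma=1$, one observation, and exactly $H$ decisions. The state at time $t$ records $t$ and $S_{t-1}$, the number of earlier actions $1$ minus the number of earlier actions $0$. Give the teacher the logit $y\operatorname{sign}(S_{t-1})$, where $0<y\le1$. Then $\Delta=2y$.

At $\theta=0$, the process $S_t$ is a simple random walk and $M_t=S_t/2$. Symmetry gives $g(0)=0$, and (6) gives
$$g'(0)=\frac H4-\frac{|\psi(0,y)|}2\sum_{t=0}^{H-1}\mathbb E|S_t|.$$
For both losses $|\psi(0,y)|\ge y/5$. Hölder's inequality, with $\mathbb ES_t^2=t$ and $\mathbb ES_t^4\le3t^2$, gives $\mathbb E|S_t|\ge\sqrt{t/3}$. So $g'(0)<0$ for $y=C/\sqrt H$, where $C$ is a large absolute constant and $H$ is large. Since $g<0$ for $\theta<-y$ and $g>0$ for $\theta>y$, there is a further zero on each side of $0$. ∎

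### D.2 Proof of Proposition 3

Define $K$ and $L$ as in C.1, now using instances with at most two decisions per episode and $\delta(0)\le\varepsilon$.

Take one state with logits $(\mu v\cdot\theta,y)$, where $y\ne0$ is small. Dividing its field by $\mu$ and letting $\mu\downarrow0$ gives the constant field $\psi(0,y)v$. So $L$ contains all constant fields.

The set $W=\{v:v\cdot\theta>0\text{ for all }\theta\in B\}$ is open and nonempty, because $0\notin B$. For $v\in W$ and arbitrary $b,w$, take the instance (9) with $\lambda=1$ and $y=0$. It has $\delta(0)=0$ for every $\mu$.

Divide its field by $\mu$ and let $\mu\to\infty$. The first term tends to zero. Also $\psi(\mu v\cdot\theta,0)\to1/2$ in $C^r(B)$, since $1-\sigma(\mu v\cdot\theta)$ and its derivatives decay exponentially in $\mu$, uniformly on $B$. Hence $\sigma(b+w\cdot\theta)\,v\in K$. Its negative also lies in $K$, because
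$$-\sigma(b+w\cdot\theta)\,v=\sigma(-b-w\cdot\theta)\,v-v.$$
Since $W$ spans $\mathbb R^n$, we obtain $\sigma(b+w\cdot\theta)\,v\in L$ for all $b,w,v$. Step 4 of C.1 now applies unchanged. ∎
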